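# Quantization Levels Needed for Finite-time Stabilization of Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chain of $n\ge3$ integrators whose states are quantized separately and fed to a bounded static controller, with solutions in the sense of Filippov. We show that finitely many levels never give uniform finite-time stability, and we estimate how many are needed. If states of homogeneous norm $\rho$ must reach the origin within time $\omega(\rho)$, the least number of thresholds between the scales $\varepsilon$ and $1$ has the order

$$\int_\varepsilon^1\frac{d\rho}{\rho\,\ln(\omega(\rho)/\rho)}.$$

Here $\omega$ is nondecreasing, and $\omega(\rho)/\rho$ is nonincreasing and sufficiently large. For $n\equiv2\pmod 4$ the lower bound also requires $\omega(\rho)/\rho^\kappa$ to be nondecreasing for some $\kappa>0$. For the other $n$, finite-time stability alone costs of the order of $\ln\ln(1/\varepsilon)$ thresholds. For the triple integrator with common thresholds $\pm\theta_k$, $\theta_k\downarrow0$, the answer is exact: a local finite-time stabilizer exists if and only if $\inf_k\theta_{k+1}/\theta_k^3>0$.

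## I. Introduction

A digital sensor compares a scalar signal with a list of thresholds and reports where the signal falls. When every state has its own sensor, the controller knows only a box containing the state vector.

Zhou, Polyakov and Zheng [1] proved that such information can suffice for finite/fixed-time stabilization of a controllable linear plant. They apply a sufficiently dense logarithmic quantizer to each coordinate in a basis that diagonalizes the dilation. For an integrator chain, these are the states of the chain. This design uses of the order of $\ln(1/\varepsilon)$ thresholds between the scales $\varepsilon$ and $1$. We ask: *how many of these thresholds are necessary, if any bounded static feedback may be used?*

For discrete-time systems, Elia and Mitter [2] showed that the coarsest quantizer compatible with a quadratic Lyapunov function is logarithmic (see also [3]). Fagnani and Zampieri [4] studied the trade-off between the number of cells and the convergence time. Their arguments do not apply in continuous time, where a trajectory may cross infinitely many thresholds in a bounded time or slide along one.

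Several continuous-time results might suggest that there is no lower bound at all. Finitely many values suffice if the quantizer can be rescaled online [5]. A finite static quantizer gives finite-time stability if its cells are homogeneous cones [6], and a related polar-spherical quantizer treats nonlinear homogeneous systems [7]. The last two encoders need the exact state vector in one place.

Among componentwise schemes, the twisting algorithm [8] stabilizes the double integrator from the two signs alone. Sign-based controllers of higher order appear in [9], [10], [11]. We know of no earlier lower bound on the number of thresholds in this problem.

The contributions concern chains of length $n\ge3$ under bounded static feedback.

- Theorem 1 bounds the gaps between thresholds in terms of the settling time. It assumes no Lyapunov function, sector condition or homogeneity of the controller. For $n\equiv2\pmod4$ it needs a power-type settling-time estimate.
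- Theorem 2 attains this bound, up to a constant factor, for every settling-time profile that exceeds a fixed multiple of the minimum time.
- Theorem 3 characterizes the common threshold sequences that allow local finite-time stabilization of the triple integrator.

The obstruction behind the lower bound is the instability of relay feedback of relative degree at least three, found by Anosov [12]. We show that every finite-time stabilizer is forced to act as such a relay inside a wide gap, and that the finer thresholds cannot repair it. Inequality (5) below is of the Kiguradze type [13]. The controller of Theorem 2 is a quantized relative of the relay-polynomial controllers of [14], and that of Theorem 3 is a relative of the sign controller of [11].

Section II states the problem and Section III recalls three known facts. Section IV contains the results and proofs. Section V gives examples.

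### Notations

$|x|_\infty=\max_i|x_i|$; $r_i=n-i+1$; $D_\lambda=\operatorname{diag}(\lambda^{r_1},\dots,\lambda^{r_n})$; $\|x\|_{\mathbf d}=\max_i|x_i|^{1/r_i}$. The letter $C$ denotes positive constants that depend only on $n$ and may change from line to line. An *excursion* of a solution is a maximal time interval on which $x_1\neq0$.

## II. Problem statement

The plant is

$$\dot x_1=x_2,\quad\dots,\quad\dot x_{n-1}=x_n,\quad\dot x_n=u.\tag{1}$$

If $x(t)$ solves (1) with input $u(t)$, then $D_{1/T}\,x(Tt)$ solves it with input $u(Tt)$. The minimum time to reach the origin with $|u|\le1$ is comparable to $\|x\|_{\mathbf d}$.

**Definition 1.** *A componentwise quantizer consists of sets of thresholds $\Theta_1,\dots,\Theta_n\subset\mathbb R\setminus\{0\}$ with no finite accumulation point other than $0$. Sensor $i$ reports the component of $\mathbb R\setminus(\Theta_i\cup\{0\})$ that contains $x_i$. A cell is a product of such components. A quantized feedback is a bounded function $u(x)$ that is constant on each cell.*

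Signs are thus free of charge. The *size* of a threshold $\theta\in\Theta_i$ is $|\theta|^{1/r_i}$. We write $N(\varepsilon)$ for the number of thresholds, over all sensors, with size in $[\varepsilon,1]$. Unless stated otherwise we assume $|u|\le1$, which can be arranged by scaling $x$.

The closed loop is the Filippov inclusion [15]

$$\dot x_i=x_{i+1}\ \ (i<n),\qquad\dot x_n\in U(x).\tag{2}$$

Here $U(x)$ is the intersection, over all neighborhoods of $x$, of the closed convex hulls of the values of $u$ on the cells meeting the neighborhood. The map $U$ is upper semicontinuous and its values are compact intervals. It does not change when a coordinate $x_i$ moves inside one component of $\mathbb R\setminus(\Theta_i\cup\{0\})$.

We call (2) *locally finite-time stable* if the origin is Lyapunov stable and all solutions starting in some neighborhood of it vanish after a common time. This is the local form of the uniform notion in [1].

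**Definition 2.** *A profile is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $R(\rho)=\omega(\rho)/\rho$ is nonincreasing and $R\ge2$. A feedback obeys $\omega$ up to radius $\rho_0$ if, for every $\rho\le\rho_0$, all solutions with $\|x(0)\|_{\mathbf d}\le\rho$ vanish for $t\ge\omega(\rho)$.*

The factor $R$ is the permitted slowdown relative to time-optimal control. Our aim is to compare the least possible $N(\varepsilon)$ with

$$I_\omega(\varepsilon)=\int_\varepsilon^1\frac{d\rho}{\rho\ln R(\rho)}.$$

## III. Preliminaries

**Proposition 1** ([15, §7], [16, §7]). *The solutions of (2) on $[0,1]$ that start in a compact connected set form a compact connected subset of $C([0,1],\mathbb R^n)$.*

**Proposition 2** ([17], [18, §52]). *If the origin of (2) is locally asymptotically stable, with respect to all solutions, then the right-hand side of (2) has topological degree $(-1)^n$ on every small ball around the origin.*

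Indeed, [17] provides a smooth strict Lyapunov function $V$. The convex homotopy from the right-hand side to $-\nabla V$ has no zeros on small spheres, and $-\nabla V$ has degree $(-1)^n$ by [18].

**Proposition 3** ([19]). *If $f\in C^m$ and $|f^{(m)}|\ge\lambda>0$ on an interval, then the part of the interval where $|f|\le\alpha$ has measure at most $C_m(\alpha/\lambda)^{1/m}$.*

## IV. Thresholds and settling time

### A. A lower bound for arbitrary static feedback

**Theorem 1.** *Let $n\ge3$ and let $\omega$ be a profile. If $n\equiv2\pmod4$, assume also that $\omega(\rho)/\rho^\kappa$ is nondecreasing for some $\kappa\in(0,1]$. There is $B>0$, depending only on $n$ (and $\kappa$), with the following property.*

*If a quantized feedback obeys $\omega$ up to radius $\rho_0$, then for every $b\le\rho_0$ some threshold has its size in $(bR(b)^{-B},b)$. Consequently,*

$$N(\varepsilon)\ge I_\omega(\varepsilon)/B-O(1)\qquad\text{as }\varepsilon\to0.$$

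The proof studies a gap without thresholds in three steps.

*Step 1:* Inside the gap, the control has the sign of $-x_1$.

*Step 2:* Some small solution therefore escapes from the gap. By connectedness, another one goes halfway and returns.

*Step 3:* For $n\not\equiv2\pmod4$, an integral identity excludes such a return. For the remaining $n$, the escape itself takes too long.

Lemmas 1–5 use the following normalized hypothesis, where $n\ge3$ and $0<\alpha<\beta\le1$.

> **(G)** No threshold satisfies $\alpha<|\theta|<\beta$. All solutions starting in $\mathcal B=\{|x|_\infty<\beta\}$ vanish for $t\ge1$.

The substitution $x\mapsto-x$ preserves (G), so it suffices to analyze excursions with $x_1>0$. For $\sigma\in\{\pm1\}^n$, the feedback is constant on the open box

$$O_\sigma=\{x:\ \alpha<\sigma_ix_i<\beta\ \text{ for all }i\}.$$

Nothing is assumed about it in the slabs $|x_i|\le\alpha$.

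**Lemma 1.** *Under (G), the origin is asymptotically stable. If also $\beta\ge4^{n+1}\alpha$, then $u=-\sigma_1c_\sigma$ on $O_\sigma$, where $4^{-n-1}\beta\le c_\sigma\le1$.*

*Proof.* By (G), the zero function is a solution. A solution leaving the origin could be preceded by a rest of length one, contrary to (G). So zero is the only solution starting at the origin. Compactness in Proposition 1 now gives Lyapunov stability, and (G) gives attraction.

Put $h_i=4^{-i}\beta$. Then $\sum_{l>i}h_l\le h_i/3$, and $[2h_i/3,4h_i/3]\subset(\alpha,\beta)$ for $i\le n$. Consider a point such that, for some $2\le j\le n$,

$$|x_i|=h_i\ \ (i<j),\qquad|x_j|\le h_j,\qquad x_i=0\ \ (i>j).\tag{3}$$

Follow the motion with $\dot x_n=0$ for one unit of time. The coordinates $x_j,\dots,x_n$ stay constant, and each earlier $x_i$ moves by at most $h_i/3$. Hence $U$ is constant along this motion. If $0\in U(x)$, the motion is a solution with $x_1(1)\ne0$, which is impossible. Thus $0\notin U(x)$ at all points (3).

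The same holds at $(x_1,0,\dots,0)$ for $0<|x_1|<\beta$, since such a point is not an equilibrium.

The points (3) with $x_1>0$, together with the positive part of this axis segment, form a connected set. By upper semicontinuity, $U$ has a single sign $s_+$ on it. This set meets every $O_\sigma$ with $\sigma_1=1$. Similarly, there is a single sign $s_-$ for $x_1<0$.

Let $\varphi(x_1)=s_\pm|x_1|$ for $\pm x_1\ge0$. The convex homotopy from the right-hand side of (2) to $(x_2,\dots,x_n,\varphi(x_1))$ has no zeros on small spheres. The latter field has degree $0$ if $s_+=s_-$, and degree $(-1)^{n-1}s_+$ otherwise. Proposition 2 gives $s_+=-1$ and $s_-=1$.

Finally, if $c_\sigma\le h_{n+1}$, the solution from $(\sigma_ih_i)_{i\le n}$ stays in $O_\sigma$ on $[0,1]$, contrary to (G). $\square$

**Lemma 2.** *There is $C_1=C_1(n)\ge4^{n+1}$ with the following property. Put $\eta=C_1\alpha^{1/n}$, and assume (G) and $3\eta<\beta$. If a solution stays in $\mathcal B\cap\{x_1\ge0\}$ on $[t,t']$, then $x_n(t')\le x_n(t)+\eta$.*

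*Proof.* The assumptions imply $\beta\ge4^{n+1}\alpha$, so Lemma 1 applies. Suppose the claim fails. Then on some subinterval $x_n$ increases by $\eta/4$ while $|x_n|\ge\eta/4>\alpha$.

Since $x_i^{(n-i)}=x_n$, Proposition 3 shows that the times in this subinterval at which some $|x_i|\le\alpha$ have measure at most $C(\alpha/\eta)^{1/(n-1)}$. At these times $\dot x_n\le1$. At all other times $\dot x_n<0$ by Lemma 1. Therefore $\eta/4\le C(\alpha/\eta)^{1/(n-1)}$, that is, $\eta^n\le C\alpha$. This is false for large $C_1$. $\square$

On a positive excursion inside $\mathcal B$, let $m(t)$ be the running minimum of $x_n$ since the start of the excursion. Lemma 2 gives

$$x_n=m+e,\qquad\dot m\le0,\qquad0\le e\le\eta.\tag{4}$$

On a negative excursion we use the running maximum.

**Lemma 3.** *Assume (G) and $3\eta<\beta$. Every solution from $(0,3\eta,0,\dots,0)$ leaves $\mathcal B$. Moreover, some solution from a point $(0,v,0,\dots,0)$ with $0\le v\le3\eta$ satisfies*

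$$\max_{[0,1]}|x|_\infty=\max_{[0,1]}|x_n|=\beta/2.$$

*Proof.* Suppose a solution from $(0,3\eta,0,\dots,0)$ stays in $\mathcal B$. Consider an excursion that begins with $x_1=0$, $x_2=v\ge2\eta$ and $x_3,\dots,x_n\ge0$. Shift time so that it is $(0,\tau)$. By (G), $\tau\le1$.

Using (4), write $x_1(t)=vt+w(t)+E(t)$, where $E$ is the $(n-1)$-fold integral of $e$ from $0$. Since $n\ge3$, we have

$$w^{(n-1)}=m,\qquad w^{(j)}(0)\ge0\ \ (j\le n-2),\qquad0\le E^{(j)}(t)\le\eta t^{n-1-j}\ \ (j\le n-1).$$

We claim that

$$t\,w^{(j+1)}(t)\le(n-1-j)\,w^{(j)}(t),\qquad0\le j\le n-2.\tag{5}$$

For $j=n-2$ this holds because $m$ is nonincreasing. Integrating (5) from $0$ to $t$, by parts on the left, gives

$$t\,w^{(j)}(t)\le(n-j)\big(w^{(j-1)}(t)-w^{(j-1)}(0)\big).$$

This implies (5) for $j-1$ and proves the claim.

Now $x_1(\tau)=0$ gives $w(\tau)\le-v\tau$. By (5), $w^{(j)}(\tau)\le-(n-1)v\tau^{1-j}\le-2v$ for $1\le j\le n-1$. Hence

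$$x_2(\tau)\le-v+\eta\tau,\qquad x_i(\tau)\le-2v+\eta<0\quad(i\ge3).$$

So the next excursion begins in the mirrored configuration, and $|x_2|$ has dropped by at most $\eta\tau$. The durations add up to at most one. By induction, $x_1$ has infinitely many zeros in $[0,1]$, with $|x_2|\ge2\eta$ at each. This is impossible for a $C^1$ function, so the solution leaves $\mathcal B$.

By Proposition 1, the solutions starting on the segment $0\le v\le3\eta$ form a connected set. On this set the continuous functional $\max_{[0,1]}|x|_\infty$ takes the value $0$ and a value at least $\beta$. It therefore takes the value $\beta/2$. Since $x(1)=0$, we have $\max|x_i|\le\max|x_{i+1}|$ for $i<n$, so $x_n$ attains this maximum. $\square$

**Lemma 4.** *If (G) holds and $n\not\equiv2\pmod4$, then $\beta\le C\alpha^{1/n^2}$.*

*Proof.* We may assume $3\eta<\beta$. Take the second solution of Lemma 3 and put $M=\beta/2$. Integration by parts gives

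$$\int_0^1x_1\dot x_n\,dt=\begin{cases}v^2/2,&n=3,\\0,&n\ge5\text{ odd},\\ \int_0^1x_{n/2+1}^2\,dt,&n\equiv0\pmod4.\end{cases}$$

In each case the integral is nonnegative.

On an excursion $J$, the function $x_1$ vanishes at both ends. Thus (4) gives

$$\int_Jx_1\dot x_n=-\int_J|x_1||\dot m|-\int_Jx_2e.$$

Summing over the excursions, we obtain

$$\sum_J\int_J|x_1||\dot m|\le\eta M.\tag{6}$$

Choose an interval on which $|x_n|$ goes from $M$ to $M/2$ and stays between these values. By Proposition 3, there is $h=M^n/C$ such that the part of this interval where $|x_1|\le h$ has measure at most $M/4$.

By Rolle's theorem, $x_1$ takes each value at most $n-1$ times on this interval. So the part where $|x_1|>h$ consists of at most $2n$ intervals. Since $|\dot x_n|\le1$, the absolute increments of $x_n$ over them add up to at least $M/4$. On each of them, $e$ changes by at most $\eta$. Hence (6) yields

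$$h\,(M/4-2n\eta)\le\eta M.$$

Thus either $M\le16n\eta$ or $M^n\le C\eta$. Both imply the claim. $\square$

*Proof of Theorem 1.* Put $R=R(b)$ and $T=\omega(b)=bR$. Suppose that no size lies in $(bR^{-B},b)$, where $B>n$.

Pass to $D_{1/T}\,x(Tt)$. Now no size lies in $(R^{-B-1},R^{-1})$, and solutions with $\|x(0)\|_{\mathbf d}\le R^{-1}$ vanish for $t\ge1$. So (G) holds with $\alpha=R^{-B}$ and $\beta=R^{-n}$.

If $n\not\equiv2\pmod4$, Lemma 4 gives $R^{-n}\le CR^{-B/n^2}$. Since $R\ge2$, this fails for large $B$.

Let $n\equiv2\pmod4$. For large $B$ we have $3\eta<\beta$, so a solution from $(0,3\eta,0,\dots,0)$ leaves $\mathcal B$. If it vanishes from time $t^*\le1$ on, then $|x(t)|_\infty\le t^*-t$ for $t\le t^*$. Hence $t^*\ge\beta$.

In the original variables, this solution starts at the norm

$$\rho_1=T(3\eta)^{1/(n-1)}\le CbR^{1-B/n^2},$$

which is at most $b$ for large $B$. Therefore

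$$TR^{-n}\le\omega(\rho_1)\le T(\rho_1/b)^\kappa\le T\big(CR^{1-B/n^2}\big)^\kappa.$$

This also fails for large $B$.

To count thresholds, put $b_0=\min(\rho_0,1)$ and $b_{j+1}=b_jR(b_j)^{-B}$. Each interval $(b_{j+1},b_j)$ contains a size. Since $R$ is nonincreasing, each contributes at most $B$ to $I_\omega$. $\square$

**Corollary 1.** *For every $n\ge3$, a componentwise quantizer with finitely many thresholds admits no quantized feedback that makes (2) locally finite-time stable.*

*Proof.* After scaling, (G) would hold for a fixed $\beta$ and all small $\alpha$. Lemma 3 then contradicts Lyapunov stability. $\square$

In particular, a sign-based controller of order at least three must either be dynamic or give less than uniform finite-time stability of all Filippov solutions.

### B. A design that attains the bound

**Theorem 2.** *There is $R_*=R_*(n)$ such that, for every profile with $R\ge R_*$, some componentwise quantizer and some feedback with values $\pm1$ obey $\omega$ at all radii and satisfy*

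$$N(\varepsilon)\le C\,(I_\omega(\varepsilon)+1),\qquad0<\varepsilon\le1.$$

*The settling-time estimate persists for $\dot x_n=u+d(t)$ with measurable $|d|\le1/2$.*

*Proof. Step 1: the thresholds.* Let $\gamma=1/(8n)$ and $K=128n^3$. Define $\rho(s)$ by

$$s=K\int_1^{\rho(s)}\frac{dr}{r\ln R(r)}.$$

The integral diverges at both ends, because $R(r)\le R(1)\max(1,1/r)$. So $\rho(s)$ is defined for all $s\in\mathbb R$. With $R_s=R(\rho(s))$, put

$$a_i(s)=\big(\rho(s)R_s^{\gamma r_i}\big)^{r_i}\ \ (i\le n),\qquad a_{n+1}=1,\qquad\psi(s)=\rho(s)R_s^{1/4}.$$

Sensor $i$ has the thresholds $\pm a_i(j)$, $j\in\mathbb Z$.

As functions of $\ln\rho$, the quantities $\ln R$, $\ln a_i$ ($i\le n$) and $\ln\psi$ have slopes in $[-1,0]$, $[7/8,n]$ and $[3/4,1]$, respectively. Also $d\ln\rho/ds=K^{-1}\ln R_s$. So for large $R_*$,

$$a_i(s+1)\ge2a_i(s)\ \ (i\le n),\qquad\psi(s+1)\ge2\psi(s).\tag{7}$$

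For $|s'-s|\le2n$, Gronwall's inequality gives $\ln R_{s'}\le2\ln R_s$. Hence $|\ln\rho(s')-\ln\rho(s)|\le(32n^2)^{-1}\ln R_s$. Over this range, each $a_i$ and $\psi$ therefore differs from its value at $s$ by a factor of at most $R_s^{\gamma/4}$.

Set $\tau_k(s)=4a_k(s+1)/a_{k+1}(s-2n)$. Since $a_k/a_{k+1}=\rho R^{\gamma(2r_k-1)}$, we get, for large $R_*$ and all $i<k\le n$,

$$\tau_k(s)\,a_{i+1}(s+1)\le4R_s^{-\gamma}a_i(s-2n)\le\tfrac14a_i(s-2n).\tag{8}$$

In the same way, $\tau_k(s)\le4\psi(s)$ for all $k\le n$.

The size of $a_i(j)$ lies between $\rho(j)$ and $\rho(j)R_j^{1/8}$. If it belongs to $[\varepsilon,1]$, then $j\le0$. If also $\rho(j)<\varepsilon$, the bound $R_j\le R(\varepsilon)\varepsilon/\rho(j)$ gives $\ln(\varepsilon/\rho(j))\le\frac17\ln R(\varepsilon)$. In either case $-j\le K(I_\omega(\varepsilon)+1)$. This proves the estimate of $N(\varepsilon)$.

*Step 2: the feedback.* Call $a_i^{-1}(|x_i|)\in[-\infty,\infty)$ the *level* of $x_i$. A sensor reports the sign of $x_i$ and the integer part of its level. Take $u=-\operatorname{sign}x_i$, where $i$ is the first index with the largest reported integer.

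Let $\ell_k^+$ and $\ell_k^-$ be the largest levels of the positive and of the negative coordinates among $x_1,\dots,x_k$, with $\max\emptyset=-\infty$. They are continuous functions into $[-\infty,\infty)$. Put $h_k=2(n-k)+1$.

We say that $(H_k)$ holds on a time interval if, almost everywhere on it,

$$\ell_k^\pm>\ell_k^\mp+h_k\quad\Longrightarrow\quad\pm\dot x_k\le-\tfrac12a_{k+1}(\ell_k^\pm-h_k).$$

The feedback ensures $(H_n)$ at all times, also in the presence of $d$.

*Step 3: an imbalance is short.* Suppose that $(H_k)$ holds and $\ell_k^+>\ell_k^-+h_k$ on $(t',t'')$, and that $p=\ell_k^+(t')$ is finite. We claim that on this interval

$$t''-t'\le8\psi(p),\qquad\ell_k^+\le p+1,\qquad|x_i(t)-x_i(t')|\le\tfrac12a_i(p-2n)\ \ (i<k).\tag{9}$$

As long as $\ell_k^+\in[p-1,p+1]$, we have $|x_i|\le a_i(p+1)$ for $i\le k$, and $\dot x_k\le-\frac12a_{k+1}(p-2n)$. This lasts at most $\tau_k(p)\le4\psi(p)$. Meanwhile, by (8), each $x_i$ with $i<k$ moves by at most $\frac14a_i(p-2n)$.

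Since $x_k$ decreases, (7) shows that $\ell_k^+$ cannot reach $p+1$. So it can leave the band only at $p-1$. Repeat the argument at $p-1,p-2,\dots$ and sum the geometric series using (7). This proves (9), because infinitely many repetitions force $\ell_k^+\to-\infty$, which ends the interval. The case of opposite signs is symmetric.

*Step 4: induction.* Let $\|x(0)\|_{\mathbf d}\le\rho(s)$, so that all initial levels are at most $s$. Put $T_n=0$. Suppose that $(H_k)$ holds for $t\ge T_k$ and that $\ell_k^\pm(T_k)\le s+n-k$.

By (9), there is a time $T_{k-1}\in[T_k,\,T_k+8\psi(s+n)]$ at which $\ell_k^\pm\le\ell_k^\mp+h_k$ and $\ell_k^\pm\le s+n-k+1$. We show that

$$\ell_k^\pm\le\ell_k^\mp+h_k+2\qquad\text{for all }t\ge T_{k-1}.\tag{10}$$

Consider a later maximal interval on which $\ell_k^+>\ell_k^-+h_k$. At its left end, $\ell_k^+=p$ and $\ell_k^-=p-h_k$ for some $p$. The value $p=-\infty$ is excluded by applying the second bound in (9) from times just after the left end.

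The negative coordinate at level $p-h_k$ is either $x_k$, which decreases, or an earlier one. In the latter case its level stays at least $p-h_k-1$, by (7) and (9). Since $\ell_k^+\le p+1$, (10) follows.

Let $k\ge2$ and $\ell_{k-1}^+>\ell_{k-1}^-+h_{k-1}$. Then (10) gives $\ell_k^-\ge\ell_{k-1}^+-h_{k-1}>\ell_{k-1}^-$. So $\ell_k^-$ is the level of $x_k$, and

$$\dot x_{k-1}=x_k\le-a_k(\ell_{k-1}^+-h_{k-1}).$$

With the symmetric case, this proves $(H_{k-1})$ for $t\ge T_{k-1}$.

For $k=1$, one of $\ell_1^\pm$ equals $-\infty$, so (10) forces $x_1=0$ for $t\ge T_0$. Hence $x=0$ for $t\ge T_0$. For large $R_*$,

$$T_0\le8n\psi(s+n)\le8n\rho(s)R_s^{1/2}\le\omega(\rho(s)).\qquad\square$$

**Corollary 2.** *Let $n\ge3$.*

1. *If $n\not\equiv2\pmod4$, the least order of $N(\varepsilon)$ compatible with local finite-time stability is $\ln\ln(1/\varepsilon)$.*
2. *Let $0<\kappa<1$ and $L\ge R_*$. The least order compatible with the settling time $L\|x(0)\|_{\mathbf d}^\kappa$ near the origin is $\ln\ln(1/\varepsilon)$.*
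3. *Let $L\ge R_*$. The least order compatible with the settling time $L\|x(0)\|_{\mathbf d}$ is $\ln(1/\varepsilon)/\ln L$, with constants depending only on $n$.*

*Proof.* Apply Theorems 1 and 2 to the profiles $L\max(1,\rho)$, $L\max(\rho^\kappa,\rho)$ and $L\rho$. Every locally finite-time stable closed loop obeys the first of them, up to some radius, for large $L$. $\square$

**Remark 1.** In controller canonical coordinates, a controllable single-input plant differs from (1) by a linear term in the last equation. This term is small near the origin, so Theorem 2 applies locally. Conversely, a matched perturbation with any positive bound can cancel this term near the origin. The lower bounds therefore apply, in these coordinates, to every design that tolerates such perturbations.

### C. An exact criterion for the triple integrator

In the next theorem the control may have any finite bound.

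**Theorem 3.** *Let $n=3$, and let all three sensors have the thresholds $\pm\theta_k$, where $\theta_0>\theta_1>\dots$ and $\theta_k\to0$. A quantized feedback that makes (2) locally finite-time stable exists if and only if*

$$\inf_k\ \theta_{k+1}/\theta_k^3>0.\tag{11}$$

Necessity rests on a sharp form of Lemma 4.

**Lemma 5.** *If $n=3$, $|u|\le1$ and (G) holds, then $\beta^3\le C\alpha$.*

*Proof.* We derive a contradiction when $\delta=\alpha/\beta^3$ is small. Note that $\eta=C_1\delta^{1/3}\beta$, so Lemmas 1–3 apply. Put

$$c=\max\{c_\sigma:\ \sigma_1\sigma_3=-1\},\qquad V=\frac{\beta^2}{100c},\qquad\xi=\frac\alpha V.$$

Since $c\le1$, each of the following ratios is at most $C\delta$:

$$\frac{\alpha}{\beta V},\qquad\frac{\xi}{\sqrt{cV}},\qquad\frac{\alpha\beta}{V^2}.\tag{12}$$

We follow the second solution of Lemma 3. By symmetry, assume that $x_3$ attains $-\beta/2$.

*Step 1: a fast crossing.* Take an interval on which $x_3$ goes from $-\beta/4$ to $-\beta/2$ and stays between these values. By Proposition 3, the part where $|x_1|\le\alpha$ or $|x_2|\le\alpha$ has measure at most $C(\alpha/\beta)^{1/2}\le\beta/8$. Elsewhere, $\dot x_3\ge-c$ if $x_1>0$, and $\dot x_3>0$ if $x_1<0$.

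So the part where $x_1>0$ has measure $l\ge\beta/(8c)$. It is an interval, because $x_1$ is concave. At its midpoint $x_1\ge\beta l^2/32$.

From this midpoint to the next zero of $x_1$, Lemma 2 gives $x_3\le-\beta/8$. At that zero, therefore, $x_2^2\ge\beta^2l^2/128\ge V^2$. We have found a time with $x_1=0$, $x_2\le-V$ and $x_3<0$. In particular, $V\le1$.

*Step 2: one excursion.* Suppose that at some time, shifted to $0$, we have

$$x_1=0,\qquad x_2=v\ge V/2,\qquad x_3\ge-8\xi.$$

Write $c_1=c_{(+,+,-)}$ and $c_2=c_{(+,-,-)}$. We claim that at the next zero of $x_1$ we have $x_3\le8\xi$ and $x_2=-\tilde v$, where

$$\tilde v^3\ge(1-C\delta)\Big(1+\frac{\max(c_1,c_2)}{16c}\Big)v^3.\tag{13}$$

We use $W=x_2^2-2x_1x_3$, which satisfies $\dot W=-2x_1\dot x_3$. All error terms below are bounded through (12).

(a) On $[0,4\xi]$ we have $x_3\ge-12\xi$ and $x_2\ge v-48\xi^2$. So $x_1$ reaches $\alpha$ at a time $t_0\le4\xi$. Let $t_1=\inf\{t\ge t_0:\ x_3<-\alpha\}$.

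While $x_3\ge-\alpha$, the velocity $x_2$ drops by at most $\alpha$ in unit time. Since the solution vanishes within unit time, $t_1$ is finite, and

$$v_1:=x_2(t_1)\ge(1-C\delta)v,\qquad x_1(t_1)\ge\alpha,\qquad-12\xi\le x_3(t_1)\le-\alpha.$$

In particular, $W(t_1)\ge v_1^2$.

(b) The solution now moves in $O_{(+,+,-)}$ until $x_2=\alpha$, at a time $t_2$. Hence

$$\beta V/C\le x_3(t_2)^2=x_3(t_1)^2+2c_1(v_1-\alpha)\le3cv_1.$$

On this arc $x_1$ increases by at least

$$\frac{v_1^2-\alpha^2}{2\sqrt{3cv_1}}\ \ge\ \Delta:=\frac{v^{3/2}}{4\sqrt c}\ \ge\ 2\alpha.$$

(c) Next, $x_2$ passes from $\alpha$ to $-\alpha$, arriving at a time $t_3$. Indeed, $|d(x_3^2)/dx_2|\le2$, so $x_3^2$ changes by at most $4\alpha\le C\delta\,x_3(t_2)^2$. Thus $x_3\le x_3(t_2)/2<-\alpha$ throughout, and $t_3-t_2\le4\alpha/|x_3(t_2)|$.

Since $x_1$ drops by at most $\alpha$, we have $x_1\ge\Delta$ on this arc. Also $\dot W\ge-W/|x_3|$ there. Therefore $W(t_3)\ge(1-C\delta)W(t_2)$.

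(d) The solution then moves in $O_{(+,-,-)}$ until $x_1=\alpha$, at a time $t_4$. On the arcs (b) and (d) we have $W\ge x_2^2$, so

$$\tfrac{d}{dt}W^{3/2}\ge3c_j\,x_1|\dot x_1|,$$

with $j=1$ and $j=2$, respectively. The two arcs increase $W^{3/2}$ by at least $c_1\Delta^2$ and $c_2\Delta^2$. Hence

$$W(t_4)^{3/2}\ge(1-C\delta)\big(v^3+\max(c_1,c_2)\Delta^2\big).$$

(e) We have $x_2(t_4)^2\ge W(t_4)-\alpha\beta\ge(1-C\delta)W(t_4)$. On $[t_4,t_4+8\xi]$ we have $x_3\le8\xi$ and $x_2\le x_2(t_4)+32\xi^2$. So $x_1$ vanishes within this interval, and (13) follows.

*Step 3: iteration.* Start at the zero found in Step 1, and apply Step 2 and its mirror image alternately. In at least one of any two consecutive excursions, the maximum in (13) equals $c$. For small $\delta$, the crossing speed therefore does not decrease over two excursions, and it loses less than half over one.

So $x_1$ has infinitely many zeros in $[0,1]$ with $|x_2|\ge V/2$, which is impossible. $\square$

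Sufficiency rests on an explicit controller.

**Lemma 6.** *Let $g$ be a positive nondecreasing function with $s\le g(s)\le s^{1/3}/200$ for small $s>0$. Then the feedback*

$$u=\begin{cases}-\operatorname{sign}x_1,&x_1x_2>0,\\-4\operatorname{sign}\big(x_3+g(|x_1|)\operatorname{sign}x_1\big),&x_1x_2<0\end{cases}\tag{14}$$

*makes the triple integrator locally finite-time stable.*

*Proof.* For small $x_1>0$, every Filippov solution has three properties:

- (i) $\dot x_3\le-1$ if $x_3>-x_1$;
- (ii) $\dot x_3=-1$ if $x_2>0$;
- (iii) $\dot x_3=4$ if $x_2<0$ and $x_3<-x_1^{1/3}/200$.

Consider a positive excursion that starts at a small norm $\|x\|_{\mathbf d}=\rho$. By (i) and (ii), within time $3\rho$ it either ends or enters $\mathcal D=\{x_2\le0,\ x_3\le0\}$. The norm stays at most $C\rho$ meanwhile.

After entry, (i) keeps $x_3<0$. So $x_2<0$, and $x_1$ decreases from a value $s\le C\rho^3$. By (iii), $x_3\ge-C\rho$, and hence $x_2^2\le C\rho^4$. By (i), after a further time $s$ we have $\ddot x_1\le-x_1$. Then $x_1$ vanishes within time $\pi/2$.

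Thus each excursion lasts at most $\pi/2+C\rho$, and the norm stays at most $C\rho$ on it.

A nonzero state with $x_1=0$ starts a new excursion at once. If this excursion is positive, it enters $\mathcal D$ when $x_2$ returns to zero, and it ends with $x_2<0$ and $x_3\le0$. So, up to sign, every excursion from the third on starts with $x_1=0$, $x_2>0$ and $x_3\ge0$.

For such an excursion, let $E=|x_2|+x_3^2/2$ at its start. We use only (ii), (iii) and the negativity of $x_3$ after entry into $\mathcal D$. These are invariant under $D_\lambda$, so we may take $E=1$. The excursion has three parts.

1. Within time $2\sqrt2$, the solution reaches $x_2=0$ with $x_3=-\sqrt2$ and $x_1\in[2\sqrt2/3,\,4\sqrt2/3]$.
2. Then $\dot x_3=4$ until $x_3=-0.01$. This takes less than $0.36$, lowers $x_1$ by at most $0.09$, and leaves $|x_2|\in[0.24,0.25]$.
3. From then on $-0.01\le x_3<0$. So $x_1$ vanishes within time $2/0.24$, with $x_2^2\le0.25^2+0.04$.

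The next value of $E$ is below $1/2$, and the total duration is below $12$. In general, the excursion lasts at most $12\sqrt E$ and at least halves $E$.

The solution therefore reaches the origin by the time $\pi+C\|x(0)\|_{\mathbf d}$, and until then $\|x(t)\|_{\mathbf d}\le C\|x(0)\|_{\mathbf d}$. The last estimate, applied from any nonzero state of the solution, also shows that it cannot leave the origin. $\square$

*Proof of Theorem 3.* Suppose that $|u|\le L$ and that all small solutions vanish after time $T$. Pass to $L^{-1}D_{1/T}\,x(Tt)$. This multiplies the thresholds by factors in $[1/A,A]$ for some $A\ge1$.

For large $k$, either $\theta_{k+1}\ge\theta_k/A^2$, or (G) holds with $\alpha=A\theta_{k+1}$ and $\beta=\theta_k/A$. In the second case Lemma 5 applies. Either way, we obtain (11).

Conversely, let $\theta_{k+1}\ge c\,\theta_k^3$ with $c>0$. Put $g_0(s)=\theta_k$ for $\theta_{k+1}<s\le\theta_k$, and $g_0(s)=\theta_0$ for $s>\theta_0$. Use $L$ times the feedback (14) with $g_0$ in place of $g$. It is constant on cells, because $\pm\theta_k$ are thresholds of the third sensor.

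In the variable $x/L$, this is (14) with $g(s)=g_0(Ls)/L$. For small $s$,

$$s\le g(s)\le(cL^2)^{-1/3}s^{1/3}.$$

So Lemma 6 applies once $cL^2\ge200^3$. $\square$

## V. Examples

*The critical exponent.* For the triple integrator, the thresholds $\theta_k=2^{-p^k}$ with $p>1$ allow local finite-time stabilization exactly when $p\le3$. The slightly sparser sequence $\theta_0=1/2$, $\theta_{k+1}=\theta_k^3/(k+1)$ does not allow it.

For $p=3$, five positive thresholds cover the range from $2^{-1}$ to $2^{-81}$. The logarithmic quantizer with density $\nu=0.9$, used in the simulations of [1], has more than $500$ in that range.

*The price of a coarse logarithmic quantizer.* If all sensors use the logarithmic quantizer of [1] with density $\nu\in(0,1)$, then

$$N(\varepsilon)=n(n+1)\frac{\ln(1/\varepsilon)}{\ln(1/\nu)}+O(1).$$

Let $n\ge3$, and suppose a quantized feedback with $|u|\le1$ settles within $L\|x(0)\|_{\mathbf d}$ near the origin, where $L\ge2$. Theorem 1 with $\kappa=1$ gives $L\ge\nu^{-1/(Bn(n+1))}$. So the slowdown grows at least like a power of $1/\nu$, whatever the feedback.

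*The role of the coordinates.* Lemma 6 with $g(s)=s$ shows that the signs of $x_1$, $x_2$ and $x_1+x_3$ suffice for local finite-time stabilization of the triple integrator. By Corollary 1, the signs of $x_1$, $x_2$ and $x_3$ do not. The lower bounds thus concern the chain coordinates used in [1], and they do not extend to every basis.

## VI. Conclusion

For chains of at least three integrators under static componentwise quantized feedback, the integral $I_\omega$ gives the order of the number of thresholds required by a settling-time profile $\omega$, under the hypotheses of Theorems 1 and 2. Logarithmic spacing is the right order for convergence within a constant multiple of the minimum time. A power-law estimate with exponent below one costs $\ln\ln(1/\varepsilon)$ thresholds. For the triple integrator with identical sensors, condition (11) is necessary and sufficient.

Two cases are not settled. For $n=6,10,\dots$, without a power-type estimate, we have proved only that infinitely many thresholds are needed, because the integral in Lemma 4 has the wrong sign. The exact analogue of (11) for $n\ge4$ also remains open.

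## References

[1] Y. Zhou, A. Polyakov, and G. Zheng. Finite/fixed-time stabilization of linear systems with states quantization. arXiv:2309.01412, 2023.

[2] N. Elia and S. K. Mitter. Stabilization of linear systems with limited information. *IEEE Trans. Automat. Control*, 46(9), 2001.

[3] M. Fu and L. Xie. The sector bound approach to quantized feedback control. *IEEE Trans. Automat. Control*, 50(11), 2005.

[4] F. Fagnani and S. Zampieri. Quantized stabilization of linear systems: complexity versus performance. *IEEE Trans. Automat. Control*, 49(9), 2004.

[5] R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control*, 45(7), 2000.

[6] Y. Zhou, A. Polyakov, and G. Zheng. Robust finite-time stabilization of linear systems with limited state quantization. arXiv:2403.17184, 2024.

[7] Y. Zhou, A. Polyakov, G. Zheng, and M. Nagahara. Discrete homogeneity and quantizer design for nonlinear homogeneous control systems. arXiv:2601.05526, 2026.

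[8] A. Levant. Sliding order and sliding accuracy in sliding mode control. *Int. J. Control*, 58(6), 1993.

[9] G. Bartolini, A. Pisano, and E. Usai. On the finite-time stabilization of uncertain nonlinear systems with relative degree three. *IEEE Trans. Automat. Control*, 52(11), 2007.

[10] M. Kryachkov, A. Polyakov, and V. Strygin. Finite-time stabilization of an integrator chain using only signs of the state variables. In *Int. Workshop on Variable Structure Systems*, 2010.

[11] T. Sánchez and J. A. Moreno. On a sign controller for the triple integrator. In *IEEE Conf. on Decision and Control*, 2013.

[12] D. V. Anosov. On stability of equilibrium points of relay systems. *Automation and Remote Control*, 20(2), 1959.

[13] I. T. Kiguradze and T. A. Chanturia. *Asymptotic Properties of Solutions of Nonautonomous Ordinary Differential Equations*. Kluwer, 1993.

[14] S. Ding, A. Levant, and S. Li. Simple homogeneous sliding-mode controller. *Automatica*, 67, 2016.

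[15] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[16] K. Deimling. *Multivalued Differential Equations*. De Gruyter, 1992.

[17] A. R. Teel and L. Praly. A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions. *ESAIM Control Optim. Calc. Var.*, 5, 2000.

[18] M. A. Krasnosel'skii and P. P. Zabreiko. *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

[19] A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 12(4), 1999.
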